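# Cross-fitting under arbitrary dependence: random fold sizes give root-n inference with i.i.d. standard errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal machine learning with correlated units usually needs a mixing condition or a sparse dependency graph, a sample split adapted to that structure, and an adapted variance estimator. We show that all three can be dropped if the sizes of the training folds are drawn at random and the nuisance models target the best predictions given their training fold. The empirical process term is then $o_P(n^{-1/2})$ for every joint distribution of bounded data and every learner with error $o_P(n^{-1/4})$. Under ignorability and positivity, two fits estimate the sample average treatment effect at the root-$n$ rate. With a number of fits that diverges arbitrarily slowly, we obtain confidence intervals of root-$n$ length, and under additive errors the usual i.i.d. Wald interval is asymptotically exact. Examples show that neither the random sizes, the exponent $1/4$, nor the diverging number of fits can be dispensed with. We verify the rate condition for crossed random effects, Ising treatments at any temperature, and long-memory time series.

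## 1. Introduction

Cross-fitting lets an analyst use black-box prediction algorithms inside a semi-parametric estimator (Schick, 1986; Chernozhukov et al., 2018). For independent units the recipe is simple: split at random, learn the nuisances faster than $n^{-1/4}$, and compute a standard error from the estimated scores.

For dependent units, the recipe has been rebuilt one structure at a time. Chiang et al. (2022), Semenova et al. (2023) and Emmenegger et al. (2025) separate training from evaluation data in multiway clusters, panels and networks. Ciganovic et al. (2026) use adjacent time blocks under a stability condition. Cao and Leung (2025) and Chen and Chiang (2026) restrict the learner and do not split. Gradina (2026) chooses the split to reduce variance. Each of these analyses assumes a particular form of dependence or a central limit theorem.

Balkus, Laith and Hejazi (2026) proposed to ignore the dependence when splitting. They center the empirical process term at the law of the evaluation fold *given the training fold*, and they argue that it is then negligible whenever sample means obey a central limit theorem. They caution that the variance estimator must still be adjusted for correlation.

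How much can a split that ignores dependence deliver? We find that conditional centering gives much more than they claimed, after one change to the procedure: *the size of the training fold must also be random*. With a fixed size, their theorem can fail. With a random size, no central limit theorem needs to be assumed, the rate is $\sqrt n$ even if sample means do not converge, and a forward version of the procedure needs no variance adjustment.

The reason is a budget. If held-out units are strongly correlated given the training data, then moving one of them into the training fold noticeably reduces the conditional variance of the others. That variance is bounded, so this can happen at only a few training sizes. A random size usually avoids them. This is the pinning, or correlation rounding, principle of Montanari (2008), Barak et al. (2011) and Raghavendra and Tan (2012). Anari et al. (2024) use it with a random order for parallel sampling. We know of no earlier use in cross-fitting.

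Two other lines of work are close to ours. Training on the past and evaluating on the next observations is the idea behind online one-step estimators (van der Laan and Lendle, 2014; Luedtke and van der Laan, 2016). Under general dependence, that martingale argument calls for a new fit after every unit. Its normal limit also needs a variance that stabilizes, or weights that force it to (Hadad et al., 2021). Under additive errors we need none of these. Studentized limit theorems for conditionally centered sums were proved by Comets and Janžura (1998) for local fields, and by Deb (2025) under smoothness conditions on the conditional means. We impose neither condition, and use the product structure of the doubly robust score instead.

**Contribution.** In Section 2, Theorem 1 bounds the empirical process term with no assumption on dependence. Theorem 2, our main result, gives root-$n$ estimation and inference for the average treatment effect. Theorem 3 shows that the random sizes and the rate condition are needed. Dependence enters the rate condition only through how well held-out units can be predicted. Section 3 shows that the condition can be met in strongly dependent models, and Section 4 concludes.

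## 2. Cross-fitting theory

### 2.1 Setup

Each of $n$ units has a binary treatment $A_i$ and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. We observe $X_i=(A_i,Y_i)$, where $Y_i=Y_i(A_i)$. Let $L$ collect the baseline information on all units: their labels, their covariates $L_i$, and any locations or network. Let $\mathbf Y$ collect all potential outcomes. The joint law may change with $n$. The target is the sample average treatment effect
$$\psi=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.$$

**Definition 1 (Jittered splitting).** Put the units in uniformly random order and draw cuts $0\le t_1<\dots<t_K<t_{K+1}=n$. The order, the cuts and the data are independent. The fold $B_k=\{t_k+1,\dots,t_{k+1}\}$ is evaluated with nuisances trained on the first $t_k$ units. The design is *jittered with width* $b\in\{1,\dots,n\}$ if
$$t_1\le\min(b,3n/4),\qquad |B_k|\le b\ \text{ for all }k,\qquad P(t\text{ is a cut})\le 3/b\ \text{ for all }t.$$

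We have two designs in mind.

- *A single split.* Take $K=1$ and $t_1$ uniform on the integers in $[n/4,3n/4]$, so that $b=n$. Exchanging the two parts gives another such split. Averaging the two estimates is two-fold cross-fitting with random fold sizes.
- *Forward cross-fitting.* For an integer $m\ge2$, let $b=\lceil n/m\rceil$. Draw $t_1$ uniformly from $\{1,\dots,b\}$ and cut every $b$ units thereafter. This uses at most $m$ fits.

In this section, indices refer to positions in the random order. Write $t(i)$ for the last cut below $i$, and $N=n-t_1\ge n/4$. An unqualified $\sum_i$ runs over $i>t_1$. Let $\mathcal F_0$ be generated by $L$, the order, the cuts and the learner's independent random seed. Put $\mathcal F_t=\mathcal F_0\vee\sigma(X_1,\dots,X_t)$, and write $E_t$ and $\operatorname{Cov}_t$ for conditioning on $\mathcal F_t$.

We will repeatedly use the following *symmetry*. A conditional moment of the data given $\mathcal F_t$ depends only on $L$, the labels and data of the first $t$ units, and the labels of the units concerned. It is therefore independent of the cuts, and its law is unchanged when positions after $t$ are permuted.

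Let $I_i^a=\mathbb 1(A_i=a)$. For $i>t$, the propensity score and outcome regression given the training data are
$$g^a_{i,t}=E_tI_i^a,\qquad \mu^a_{i,t}=E_t(I_i^aY_i)/g^a_{i,t}.$$
For i.i.d. units these are the usual nuisances. Fix $\epsilon>0$. A *learner* is any rule producing $\mathcal F_{t(i)}$-measurable predictions $\hat g_i^1=1-\hat g_i^0\in[\epsilon,1-\epsilon]$ and $\hat\mu_i^a\in[0,1]$. Let $\delta_g,\delta_\mu$ be positive deterministic sequences such that, for both arms,
$$\frac1n\sum_i(\hat g^a_i-g^a_{i,t(i)})^2=O_P(\delta_g^2),\qquad \frac1n\sum_i(\hat\mu^a_i-\mu^a_{i,t(i)})^2=O_P(\delta_\mu^2),$$
and put $\delta=\delta_g+\delta_\mu$.

We use the one-step estimator, with the variance estimator that is standard for a sample effect in i.i.d. data (see Imbens, 2004):
$$\hat D_i=\frac{I_i^1(Y_i-\hat\mu_i^1)}{\hat g_i^1}-\frac{I_i^0(Y_i-\hat\mu_i^0)}{\hat g_i^0},\qquad \hat\phi_i=\hat\mu_i^1-\hat\mu_i^0+\hat D_i,$$
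$$\hat\psi=\frac1N\sum_i\hat\phi_i,\qquad \hat\sigma^2=\frac1N\sum_i\hat D_i^2 .$$
Let $\phi_i$ be the score computed with $g^a_{i,t(i)}$ and $\mu^a_{i,t(i)}$. Then
$$\hat\psi-\psi=\underbrace{\frac1N\sum_i\phi_i-\psi}_{\text{oracle term}}+\underbrace{\frac1N\sum_iE_{t(i)}(\hat\phi_i-\phi_i)}_{\text{nuisance bias}}+Z_n,\tag{1}$$
where the empirical process term is
$$Z_n=\frac1N\sum_i\{\hat\phi_i-\phi_i-E_{t(i)}(\hat\phi_i-\phi_i)\}.$$

This is the decomposition of Balkus et al. (2026) with two changes. We also condition on the covariates of the evaluation units, and we let the true nuisances condition on the training fold. The second change keeps the nuisance bias a product of two errors.

### 2.2 Main theorems

**Assumption 1 (Ignorability).** Given $L$, the vector of treatments is independent of $\mathbf Y$.

This allows any dependence among the treatments and any dependence among the outcomes. Once $A_1,\dots,A_t$ are fixed, $Y_1,\dots,Y_t$ are functions of $\mathbf Y$. So the treatments and $\mathbf Y$ remain independent given $\mathcal F_t$, and $\mu^a_{i,t}=E_tY_i(a)$.

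**Assumption 2 (Positivity).** For every unit, the probability of treatment given $L$ and the other units' treatments lies in $[\epsilon,1-\epsilon]$.

It follows that $g^a_{i,t}\ge\epsilon$. The assumption excludes, for example, giving one common treatment to all units.

**Assumption 3 (Nuisance rates).** $\delta_g\delta_\mu=o(n^{-1/2})$ and $\delta=o(b^{-1/4})$.

Both conditions hold when $\delta=o(n^{-1/4})$. As in the i.i.d. theory, the squared errors measure the learner's excess held-out risk over the best possible predictor. Here the best predictor may use the outcomes and treatments of correlated training units.

We need three lemmas. The first is a form of the pinning lemma cited in the introduction.

**Lemma 1 (Pinning).** *Let $W_i\in[0,1]$ be a fixed function of $(A_i,Y_i(0),Y_i(1))$, and let $V_i\in[0,1]$ be a fixed function of $X_i$. There are nonnegative numbers $\omega_0,\dots,\omega_{n-2}$ with sum at most $1/4$ such that*
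$$E(E_{t+1}W_i-E_tW_i)^2=\omega_t\quad(i>t+1),\qquad E\operatorname{Cov}_t(W_i,V_j)^2\le\omega_t/4\quad(i,j>t,\ i\ne j).$$

*Proof.* Let $\omega_t=E(E_{t+1}W_n-E_tW_n)^2$. Martingale increments are orthogonal, so $\sum_t\omega_t\le\operatorname{Var}(W_n)\le1/4$. By symmetry it suffices to take $i=n$ and $j=t+1$. Since $V_{t+1}$ is $\mathcal F_{t+1}$-measurable,
$$\operatorname{Cov}_t(W_n,V_{t+1})=\operatorname{Cov}_t(E_{t+1}W_n-E_tW_n,\,V_{t+1}).$$
Apply Cauchy–Schwarz and $\operatorname{Var}_t(V_{t+1})\le1/4$. ∎

For $i>t$, define
$$\xi^a_{i,t}=\Big(\frac{I_i^a}{g^a_{i,t}}-1\Big)\{Y_i(a)-\mu^a_{i,t}\},\qquad \xi_i=\xi^1_{i,i-1}-\xi^0_{i,i-1},$$
and let $\mathcal G_t=\mathcal F_t\vee\sigma(\mathbf Y)$. Under Assumptions 1 and 2,
$$E(\xi^a_{i,t}\mid\mathcal G_t)=0.\tag{2}$$
So the $\xi_i$ are bounded martingale differences for $(\mathcal G_i)$. They are the errors of an oracle that updates after every unit. The next lemma shows that an oracle updating only at the cuts makes nearly the same total error.

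**Lemma 2 (Few updates suffice).** *Take a jittered design and suppose Assumptions 1 and 2 hold. Fix an arm $a$ and omit it from superscripts. Then*
$$E\sum_i\big\{(g_{i,t(i)}-g_{i,i-1})^2+(\mu_{i,t(i)}-\mu_{i,i-1})^2\big\}\le b/2,\tag{3}$$
$$E\Big\{\sum_i(\xi_{i,t(i)}-\xi_{i,i-1})\Big\}^2\le C_\epsilon\, b,\tag{4}$$
*where $C_\epsilon$ depends only on $\epsilon$.*

*Proof.* Apply Lemma 1 with $W_i=I_i$. Given the cuts, the mean of $(g_{i,i-1}-g_{i,t(i)})^2$ is $\sum_{s=t(i)}^{i-2}\omega_s$. Each $s$ occurs for at most $b$ values of $i$, so these terms sum to at most $b/4$. The same holds for $W_i=Y_i(a)$, which proves (3).

Let $d_i=\xi_{i,t(i)}-\xi_{i,i-1}$. The score is Lipschitz in the nuisances, so (3) gives $E\sum_id_i^2=O(b)$.

Now let $i<j$. The variable $d_i$ is $\mathcal G_i$-measurable. If $i$ and $j$ lie in different folds, then $i\le t(j)$, and (2) gives $E_0(d_id_j)=0$. If they lie in the same fold, with cut $t$, then (2) removes $\xi_{j,j-1}$ and leaves
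$$E_0(d_id_j)=E_0(\xi_{i,t}\,\xi_{j,t})-E_0(\xi_{i,i-1}\,\xi_{j,t}).$$
For $s\in\{t,i-1\}$, the treatments and $\mathbf Y$ are independent given $\mathcal F_s$. Hence
$$E_s(\xi_{i,s}\,\xi_{j,t})=\frac{\operatorname{Cov}_s(I_i,I_j)\,\operatorname{Cov}_s\{Y_i(a),Y_j(a)\}}{g_{i,s}\,g_{j,t}}.\tag{5}$$

Let $c_s$ be the expected absolute value of the numerator, with $c_{n-1}=0$. By symmetry it is the same for all distinct $i,j>s$. Independence also gives
$$\operatorname{Cov}_s\{Y_i(a),I_jY_j\}=g_{j,s}\operatorname{Cov}_s\{Y_i(a),Y_j(a)\}.$$
Apply Lemma 1 to $(W_i,V_j)=(I_i,I_j)$ and to $(W_i,V_j)=(Y_i(a),I_jY_j)$. Cauchy–Schwarz then yields $\sum_sc_s\le1/(16\epsilon)$. Therefore
$$\Big|E\sum_{t_1<i<j}d_id_j\Big|\le\epsilon^{-2}\Big(b^2\,E\sum_kc_{t_k}+b\sum_sc_s\Big)\le4b\,\epsilon^{-2}\sum_sc_s=O(b),$$
where we used $P(s\text{ is a cut})\le3/b$. This proves (4). ∎

Under arbitrary dependence, $n^{-1}\sum\xi_i^2$ need not converge to a constant, and a studentized martingale need not be asymptotically normal. The next lemma restores normality when the increments factor into two independent parts. Its proof starts from the product device of McLeish (1974).

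**Lemma 3 (Normality without a stable variance).** *For each $n$, let $(\mathcal A_t)$ and $(\mathcal Y_t)$ be filtrations starting from a common $\sigma$-field, given which $\mathcal A_n$ and $\mathcal Y_n$ are independent. Let $u_t$ and $v_t$ be martingale differences for these respective filtrations, bounded by a constant $C$. Put*
$$S_n=n^{-1/2}\sum_{t=1}^nu_tv_t,\qquad T_n=n^{-1}\sum_{t=1}^nu_t^2v_t^2.$$
*Then $(S_n,T_n)$ is tight, and every weak limit point $(S,T)$ satisfies $S\mid T\sim\mathcal N(0,T)$.*

*Proof.* The products $u_tv_t$ are bounded martingale differences for $\mathcal A_t\vee\mathcal Y_t$, which gives tightness. Fix a real $\theta$ and let $\Pi_t=\prod_{s\le t}(1+\mathrm i\theta u_sv_s/\sqrt n)$. These products are uniformly bounded, and
$$\Pi_n=\exp(\mathrm i\theta S_n+\theta^2T_n/2)+O(n^{-1/2}).$$

Let $F$ and $H$ be bounded and measurable for $\mathcal A_n$ and $\mathcal Y_n$, respectively. Telescoping and conditional independence give
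$$E\{FH(\Pi_n-1)\}=\frac{\mathrm i\theta}{\sqrt n}\sum_{t=1}^nE\big\{\Pi_{t-1}\,E(Fu_t\mid\mathcal A_{t-1})\,E(Hv_t\mid\mathcal Y_{t-1})\big\}.\tag{6}$$
With $F_t=E(F\mid\mathcal A_t)$, we have $E(Fu_t\mid\mathcal A_{t-1})=E\{(F_t-F_{t-1})u_t\mid\mathcal A_{t-1}\}$. The second moments of these variables sum to at most $C^2EF^2$. The same holds for $H$. By Cauchy–Schwarz, (6) is at most a constant times $n^{-1/2}\|F\|_2\|H\|_2$ in modulus.

For each integer $r\ge0$, the variable $T_n^r$ is an average of products $FH$ with $|F|,|H|\le C^{2r}$. So $E\{T_n^r(\Pi_n-1)\}\to0$, and in the limit
$$E\big[T^r\{\exp(\mathrm i\theta S+\theta^2T/2)-1\}\big]=0\quad\text{for all }r.$$
Since $T$ is bounded, polynomial approximation gives $E(e^{\mathrm i\theta S}\mid T)=e^{-\theta^2T/2}$. ∎

Our first theorem uses none of Assumptions 1–3.

**Theorem 1 (The empirical process term under arbitrary dependence).** *Take any joint law of the data and any jittered design. Let $V_i\in[0,1]$ be a fixed function of $X_i$, and let $h_i$ be $\mathcal F_{t(i)}$-measurable. For all $d,x>0$,*
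$$P\bigg(\frac{\sqrt n}{N}\Big|\sum_ih_i(V_i-E_{t(i)}V_i)\Big|\ge x,\ \ \frac1n\sum_ih_i^2\le d^2\bigg)\le\frac{11\,d^2\sqrt b}{x^2}.$$

*Proof.* Set the $h_i$ to zero on every fold $B_k$ for which $\sum_{t_1<i\le t_{k+1}}h_i^2>nd^2$. This rule is $\mathcal F_{t_k}$-measurable and changes nothing on the event in question. So we may assume that $\sum_ih_i^2\le nd^2$ always.

Let $\Gamma_k$ be the matrix $\{\operatorname{Cov}_{t_k}(V_i,V_j)\}_{i,j\in B_k}$ with its diagonal set to zero. By Lemma 1 and symmetry, its Frobenius norm satisfies
$$E\sum_k\|\Gamma_k\|_F^2\le\sum_{t=0}^{n-2}\frac3b\cdot b^2\cdot\frac{\omega_t}4\le\frac{3b}{16}.$$
Sums over different folds are orthogonal, so
$$E\Big\{\sum_ih_i(V_i-E_{t(i)}V_i)\Big\}^2\le E\sum_k\Big(\frac14+\|\Gamma_k\|_F\Big)\sum_{i\in B_k}h_i^2\le nd^2\Big(\frac14+E\max_k\|\Gamma_k\|_F\Big).$$
The right side is at most $nd^2(1+\sqrt{3b})/4$. Apply Chebyshev's inequality with $N\ge n/4$ and $4(1+\sqrt3)<11$. ∎

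Theorem 1 covers every score that is linear in finitely many bounded statistics of $X_i$, with coefficients determined by the covariates and the fitted nuisances. This includes the one-step score and the partially linear score. If the coefficient errors are $o_P(n^{-1/4})$ in root mean square, the empirical process term is $o_P(n^{-1/2})$.

We say that *errors are additive* if each $Y_i(1)-Y_i(0)$ is a function of $L$. This is the model $Y_i=m_i(A_i,L)+U_i$, with unrestricted functions $m_i$ and arbitrarily dependent errors $U_i$.

**Theorem 2 (Root-$n$ inference under arbitrary dependence).** *Take a jittered design and suppose Assumptions 1 and 2 hold.*

*(a) We have*
$$\sqrt n(\hat\psi-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+O_P\Big(\sqrt{b/n}+b^{1/4}\delta+\sqrt n\,\delta_g\delta_\mu\Big).\tag{7}$$
*In particular, $\hat\psi-\psi=O_P(n^{-1/2})$ under Assumption 3. The same rate holds for two-fold cross-fitting with random fold sizes, if both fits satisfy Assumption 3.*

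*Now suppose also that Assumption 3 holds and $b=o(n)$, as in forward cross-fitting with $m\to\infty$ arbitrarily slowly.*

*(b) If errors are additive and $1/\hat\sigma=O_P(1)$, then*
$$\sqrt N(\hat\psi-\psi)/\hat\sigma\rightsquigarrow\mathcal N(0,1).$$

*(c) For general potential outcomes and any fixed $\rho>0$ and $\alpha\in(0,1)$, the interval*
$$\hat\psi\pm\Big\{\frac{\hat\sigma^2+\rho}{N}\log\frac{\hat\sigma^2+\rho}{\rho\alpha^2}\Big\}^{1/2}$$
*contains $\psi$ with probability at least $1-\alpha-o(1)$.*

*Proof.* (a) We bound the three terms of (1). For the last two, fix an arm and abbreviate $g_i=g^a_{i,t(i)}$ and $\mu_i=\mu^a_{i,t(i)}$. Up to sign, this arm contributes
$$(\hat\mu_i-\mu_i)+\Big(\frac1{\hat g_i}-\frac1{g_i}\Big)I_iY_i+\Big(\frac{\mu_i}{g_i}-\frac{\hat\mu_i}{\hat g_i}\Big)I_i$$
to $\hat\phi_i-\phi_i$. Its conditional mean is $(\hat\mu_i-\mu_i)(\hat g_i-g_i)/\hat g_i$. By Cauchy–Schwarz, the nuisance bias is $O_P(\delta_g\delta_\mu)$. The coefficients of $I_iY_i$ and $I_i$ have root mean square $O_P(\delta)$. By Theorem 1, $\sqrt nZ_n=O_P(b^{1/4}\delta)$.

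For the oracle term, write
$$\phi_i=Y_i(1)-Y_i(0)+\xi^1_{i,t(i)}-\xi^0_{i,t(i)}.$$
The omitted units form a simple random sample of size $t_1\le b$. Hence
$$\frac1N\sum_i\{Y_i(1)-Y_i(0)\}-\psi=-\frac1N\sum_{i\le t_1}\{Y_i(1)-Y_i(0)-\psi\}=O_P(\sqrt b/n).$$
By Lemma 2, the rest of the oracle term is $N^{-1}\sum_i\xi_i+O_P(\sqrt b/n)$. By orthogonality of the $\xi_i$, replacing $N^{-1}\sum_i\xi_i$ with $n^{-1}\sum_{i=1}^n\xi_i$ costs another $O_P(\sqrt b/n)$. This proves (7). The leading term of (7) has bounded variance, which gives the root-$n$ rate for one design and for an average of two.

Before (b) and (c), we identify $\hat\sigma^2$. Note that now $N/n\to1$ and $\delta\to0$. Let $D_i$ be $\hat D_i$ computed with $g^a_{i,i-1}$ and $\mu^a_{i,i-1}$. By (3),
$$\frac1n\sum_i(\hat D_i-D_i)^2=O_P(\delta^2+b/n)=o_P(1).$$
Moreover $D_i=\xi_i+\Delta_i$, where
$$\Delta_i=\{Y_i(1)-\mu^1_{i,i-1}\}-\{Y_i(0)-\mu^0_{i,i-1}\}$$
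is $\mathcal G_{i-1}$-measurable. So the $\xi_i\Delta_i$ are bounded martingale differences. With $T_n=n^{-1}\sum_{i=1}^n\xi_i^2$, it follows that
$$\hat\sigma^2=T_n+\frac1n\sum_{i=1}^n\Delta_i^2+o_P(1).\tag{8}$$

(b) Let $\mathcal A_t=\mathcal F_0\vee\sigma(A_1,\dots,A_t)$ and $\mathcal Y_t=\mathcal F_0\vee\sigma\{Y_1(0),\dots,Y_t(0)\}$. Additivity gives $\mathcal F_t=\mathcal A_t\vee\mathcal Y_t$ and $\Delta_i=0$. It also gives $\xi_i=u_iv_i$, where
$$u_i=\frac{I_i^1}{g^1_{i,i-1}}-\frac{I_i^0}{g^0_{i,i-1}},\qquad v_i=Y_i(0)-\mu^0_{i,i-1}.$$
By Assumption 1, $g^a_{i,i-1}=E(I_i^a\mid\mathcal A_{i-1})$ and $\mu^0_{i,i-1}=E\{Y_i(0)\mid\mathcal Y_{i-1}\}$. So Lemma 3 applies. By (7) and (8), every weak limit point $(S,T)$ of $(\sqrt N(\hat\psi-\psi),\hat\sigma^2)$ satisfies $S\mid T\sim\mathcal N(0,T)$. Since $1/\hat\sigma=O_P(1)$, we have $T>0$ almost surely. Thus $S/\sqrt T$ is standard normal at every limit point.

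(c) We use the method of mixtures (Robbins, 1970; de la Peña et al., 2004). Fix a real $\lambda$. For large $n$, the product $\prod_{i=1}^n(1+\lambda\xi_i/\sqrt n)$ is positive and has mean one. Its logarithm is $\lambda n^{-1/2}\sum_{i=1}^n\xi_i-\lambda^2T_n/2+O(n^{-1/2})$. Let $(S,\sigma^2)$ be a weak limit point of $(\sqrt N(\hat\psi-\psi),\hat\sigma^2)$. By (7), (8) and Fatou's lemma,
$$E\exp(\lambda S-\lambda^2\sigma^2/2)\le1.$$
Integrating over $\lambda\sim\mathcal N(0,1/\rho)$ gives
$$E\Big[\Big(\frac\rho{\sigma^2+\rho}\Big)^{1/2}\exp\Big\{\frac{S^2}{2(\sigma^2+\rho)}\Big\}\Big]\le1.$$
The integrand is therefore at least $1/\alpha$ with probability at most $\alpha$. This event is a closed set in $(S,\sigma^2)$, so the portmanteau theorem proves (c). ∎

The law may vary with $n$. The conclusions therefore hold uniformly over any class on which the assumptions hold uniformly.

### 2.3 Sharpness

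For any given law, Lemma 1 shows that most training sizes have $\omega_t$ of order at most $1/n$. A fixed size will thus often work. But it carries no general guarantee, even in a randomized trial. The construction below uses random codes for the erasure channel (Elias, 1955), tuned so that the training fold almost determines the remaining outcomes.

**Theorem 3 (Random sizes and the fourth-root rate are necessary).** *Consider a single split of a uniformly random order. Suppose the training size is independent of the order and the data, and lies in a fixed subinterval of $[n/4,3n/4]$ of length at most $w\le n$. Put*
$$s=n\ \text{ if }w=0,\qquad s=\lfloor\min(n^{2/3},n/\sqrt w)\rfloor\ \text{ if }w>0.$$
*There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $0<d\le\frac14\sqrt{s/n}$.*

*There is a trial with independent fair-coin treatments and binary outcomes $Y_i(1)=Y_i(0)$, and a learner with exact outcome regression, $\hat g_i^a\in[1/4,3/4]$ and $n^{-1}\sum_i(\hat g^1_i-1/2)^2\le d^2$, for which*
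$$P\big(|Z_n|\ge c\,d\sqrt{s/n}\big)\ge c,\qquad \hat\psi-\psi=Z_n+O_P(n^{-1/2}).$$

*Proof.* Let $L$ consist of the unit labels. Form $J=\lfloor n/s\rfloor\ge n/(2s)$ disjoint blocks of $s$ labels, and give any remaining units outcome zero. Let $r_j$ count the training units in block $j$. Given the training size $t$, it has mean $ts/n$ and variance at most $s/4$.

If $w>0$, let $\mathcal K$ be the set of integers within $2\sqrt s$ of a possible value of $ts/n$. The definition of $s$ gives
$$|\mathcal K|\le ws/n+4\sqrt s+1\le6n/s\le12J.$$
If $w=0$, let $\mathcal K=\{t\}$. In both cases $\mathcal K\subset[1,7s/8]$ for large $n$, and $P(r_j\notin\mathcal K)\le1/16$. By Markov's inequality, at least half of the $r_j$ lie in $\mathcal K$ with probability at least $7/8$.

Independently for each block, draw $k_j$ uniformly from $\mathcal K$, and then a list of $2^{k_j}$ independent uniform words in $\{0,1\}^s$. The block's outcome vector is a uniformly chosen entry of its list. Call the block *ambiguous* if exactly two entries agree with its training outcomes and these two differ in at least $s/16$ places.

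Condition on the split and suppose $k_j=r_j=k$. Exactly one entry besides the true one agrees with the training outcomes with probability $(1-2^{-k})^{2^k-1}\ge1/e$. That entry is uniform on the block's evaluation coordinates, of which there are at least $s/8$. It differs from the true entry on at least half of them with probability at least $1/2$.

So, given the split, the blocks with $r_j\in\mathcal K$ are ambiguous independently, each with probability at least $1/(24eJ)$. Some block is ambiguous with probability at least
$$c_0=\tfrac78\big[1-\exp\{-1/(48e)\}\big].$$
By averaging, there are fixed lists for which this bound holds. These lists define the outcome law.

The learner returns the true outcome regression. It sets $\hat g_i^1=1/2$ except on the set $D$ where the two candidates of the first ambiguous block differ. The two candidates are equally likely given the training data. Hence for $i\in D$ the regression is $1/2$, and $Y_i-1/2=\chi z_i/2$. Here the signs $z_i$ are known from the training data, and $\chi$ is one unknown sign shared by all of $D$. On $D$, put
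$$\hat g_i^1=\tfrac12+\lambda z_i,\qquad\lambda=d\sqrt{n/s}\le\tfrac14.$$
Since $|D|\le s$, the error bound holds.

For either value of $A_i$, direct substitution gives
$$\hat\phi_i-\phi_i=-\lambda\chi/\hat g_i^{A_i}\qquad(i\in D).$$
These terms have conditional mean zero, a common sign, and modulus at least $\lambda$. Whenever some block is ambiguous, we therefore have $|Z_n|\ge\lambda s/(16n)=d\sqrt{s/n}/16$. Take $c=\min(c_0,1/16)$.

Finally, the nuisance bias is zero. The oracle term is an average of bounded terms multiplied by the independent signs $2A_i-1$, so it is $O_P(n^{-1/2})$. ∎

*Fixed sizes can fail.* With $w=0$ and $d=n^{-1/3}$, both $Z_n$ and the estimation error are at least of order $n^{-1/3}$ with probability bounded away from zero.

A central limit theorem does not prevent this. By Hoeffding's inequality and a union bound, the list can be chosen so that any $\lfloor\log n\rfloor$ outcomes are also exponentially close in law to independent fair coins. By the method of moments, sums of fixed bounded functions then have the same asymptotic variances and normal limits as under independence. Mixing in the uniform outcome law with weight $4^{-n}$ gives full support, and on the ambiguous event it changes the conditional means by only $O(2^{-n})$. So Theorem 1 of Balkus et al. (2026), which concerns a fixed size, does not hold as stated.

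*The size must vary on the scale of $n$.* If $w=o(n)$, then $s/\sqrt n\to\infty$. The choice $d=s^{-1/4}n^{-1/8}$ has $d=o(n^{-1/4})$ and $d\sqrt s\to\infty$, so the estimator is not root-$n$ consistent. In particular, assigning units to two folds by independent coin flips is not enough.

*The exponent $1/4$ is exact.* Take $w=n$, which covers every distribution of the size on $[n/4,3n/4]$. The lower bound $dn^{-1/4}$ then matches Theorem 1. At $d=n^{-1/4}/5$, the term $Z_n$ is not $o_P(n^{-1/2})$, although the nuisance bias is zero.

*The number of fits in Theorem 2(b) must diverge.* Take independent pairs of units and no treatment effect. Within a pair, let the treatments be fair coins with correlation $1/2$, and let both outcomes equal one independent fair coin. Use the true nuisances. If both members of a pair lie in the same fold, their scores are signs with covariance $1/2$. Otherwise at most one member contributes, and its score is a sign. With at most $K$ folds, at least $\{1-o_P(1)\}n/(32K)$ pairs share a fold. Given the split, the pairs are independent. So the studentized statistic is asymptotically normal with variance at least $1+1/(32K)-o_P(1)$, and the Wald interval undercovers for bounded $K$.

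## 3. Applications

It remains to show that Assumption 3 can hold under strong dependence. In this section $L$ is fixed. The following lemma adapts the chain-rule argument for predictive risk (Yang and Barron, 1999) to jittered designs.

**Lemma 4 (Learning the conditional nuisances).** *Let $P$ be the law of the observed data and $Q$ a known law, with densities $p$ and $q$ for a common measure. Suppose $P(p>e^{\ell_n}q)\to0$ for some $\ell_n\ge1$. Under Assumption 2, there is a learner depending only on $Q$ and $\epsilon$ for which $\delta_g=\delta_\mu=\sqrt{\ell_n/n}$ in every jittered design.*

*Proof.* Let $V_i\in[0,1]$ be a fixed function of $X_i$. For two laws $P'$ and $P''$ of the data, put
$$R(P',P'')=\sum_i\big(E'_{t(i)}V_i-E''_{t(i)}V_i\big)^2.$$
Symmetry, Pinsker's inequality and the chain rule give
$$E'R(P',P'')\le\sum_{t=0}^{n-1}\frac3b\cdot b\cdot E'\big(E'_tV_{t+1}-E''_tV_{t+1}\big)^2\le\tfrac32\,\mathrm{KL}(P'\,\|\,P'').$$
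Let $P'$ be $P$ conditioned on $\{p\le e^{\ell_n}q\}$. For large $n$, we have $\mathrm{KL}(P'\|P)\le\log2$ and $\mathrm{KL}(P'\|Q)\le\ell_n+\log2$. Hence
$$R(P,Q)\le2R(P',P)+2R(P',Q)=O_{P'}(\ell_n).$$
The conditioning event has probability tending to one, so $R(P,Q)=O_P(\ell_n)$ as well.

Let $\hat g_i^a$ be the $Q$-conditional mean of $I_i^a$, clipped to $[\epsilon,1-\epsilon]$. Let $\hat\mu_i^a$ be the $Q$-conditional mean of $I_i^aY_i$ divided by $\hat g_i^a$, clipped to $[0,1]$. Their errors are at most $\epsilon^{-1}$ times the sum of the errors in these two conditional means. ∎

One model covers our three examples. Indices now refer to the original labels. Let $G$ and $G'$ be centered Gaussian vectors in $\mathbb R^n$, and let $\Lambda$ be a known bounded Lipschitz function. Suppose that, for $x\in\{0,1\}^n$,
$$P(A=x\mid G)\propto\exp\Big[\sum_{i=1}^nx_i\{f(L_i)+\Lambda(G_i)\}+\beta\sum_{i\ne j}M_{ij}(2x_i-1)(2x_j-1)\Big],$$
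$$Y_i(a)=f_a(L_i)+\Lambda(G'_i)+\zeta_i,\tag{9}$$
with outcomes rescaled to $[0,1]$. We assume the following.

1. The three collections $(G,A)$, $G'$ and $(\zeta_i)$ are independent. The $\zeta_i$ are i.i.d., with a known compactly supported density of finite Fisher information for location.
2. The matrix $M$ is known and symmetric, with uniformly bounded absolute row sums. The unknown $\beta$ lies in a fixed compact interval.
3. The covariance matrices of $G$ and $G'$ are known functions of an unknown $\vartheta$ in a fixed compact Euclidean set. Their entries are Lipschitz in $\vartheta$, with a constant at most polynomial in $n$.
4. The unknown $f,f_0,f_1$ lie in a known uniformly bounded class whose sup-norm metric entropy at radius $u$ is $O(u^{-\gamma})$, for some $\gamma\in(0,1)$. Hölder balls on a cube with smoothness exceeding the dimension qualify.

No decay of correlations is required.

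**Proposition 1.** *In model (9), there is a learner for which forward cross-fitting with any $m\to\infty$ gives $\sqrt N(\hat\psi-\psi)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$, uniformly over the unknown parameters.*

*Proof.* Assumption 1 and additivity are immediate. Given $G$ and the other treatments, each unit's log-odds of treatment is bounded. Averaging over $G$ gives Assumption 2.

Put $u=n^{-1/(1+\gamma)}$ and take $u$-nets for $f,f_0,f_1$ and $\beta$. Take a grid of polynomial size for $\vartheta$ that approximates both covariance matrices within $n^{-4}$ in operator norm. The logarithm of the total number of grid points is $O(u^{-\gamma})=O(nu)$. Let $Q$ be the uniform mixture of the corresponding laws.

Let $P_1$ be the law obtained by moving $f_0,f_1$ and $\vartheta$ to their approximating grid points. Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_{\rm op}\le\|\Sigma-\tilde\Sigma\|_{\rm op}^{1/2}$ (Bhatia, 1997, Theorem X.1.1). So the Gaussian vectors under $P$ and $P_1$ can be coupled with expected $\ell_1$ distance at most $1/n$.

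Given these vectors, the treatment log-probabilities differ by at most a constant times the $\ell_1$ distance. Given the treatments too, finite Fisher information bounds the Hellinger distance between the outcome laws by a constant times the Euclidean norm of their location shift. Therefore
$$\mathrm{TV}(P,P_1)=O(n^{-1}+\sqrt n\,u)\to0,\qquad P(p>2p_1)\le2\,\mathrm{TV}(P,P_1)\to0.$$

Moving $f$ and $\beta$ to the grid changes the log-likelihood by $O(nu)$ everywhere. Hence $p_1\le e^{O(nu)}q$. Lemma 4 applies with $\ell_n=O(nu)=o(\sqrt n)$, which gives $\delta=o(n^{-1/4})$.

Finally, in the proof of Theorem 2(b) we have $|u_i|\ge1$ and $E(v_i^2\mid\mathcal Y_{i-1})\ge\operatorname{Var}(\zeta_1)$. By (8) and the martingale law of large numbers, $\hat\sigma^2\ge\operatorname{Var}(\zeta_1)-o_P(1)$. Theorem 2(b) now applies along every sequence of parameters. ∎

This mixture learner shows that the rate is attainable. We do not claim that it is fast to compute.

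### 3.1 Clustered data

**Corollary 1 (Crossed random effects).** *Let the units be the cells of a $\sqrt n\times\sqrt n$ array. Suppose each of $G$ and $G'$ is a sum of independent Gaussian row and column effects, whose four variances are unknown and bounded. Then the conclusion of Proposition 1 holds.*

*Proof.* The covariance entries are linear in the four variances, with coefficients $0$ or $1$. ∎

Here the conditional nuisances improve the rate itself. Take $\beta=0$, positive variances and strictly increasing $\Lambda$. With the true *marginal* nuisances, the covariance of two scores' errors is a product of a treatment covariance and an outcome covariance. It is bounded away from zero for the order $n^{3/2}$ pairs that share a row or column, and is zero for the other pairs. That estimator's error thus has standard deviation of order $n^{-1/4}$, against the rate $n^{-1/2}$ in Corollary 1. A split that holds out whole rows and columns removes the observations that make this gain possible.

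### 3.2 Network and spatial data

**Corollary 2 (Interacting treatments at any temperature).** *Let $M$ be the adjacency matrix of a graph of bounded degree, or let $M_{ij}=1/n$. Let $G$ and $G'$ vanish, or have covariances $\exp(-\vartheta_l\|z_i-z_j\|)$ for $l=1,2$. Here $\vartheta_1,\vartheta_2\ge0$ are bounded, and the Euclidean locations $z_i$ have diameter at most polynomial in $n$. Then the conclusion of Proposition 1 holds over every compact range of $\beta$.*

*Proof.* The row sums of $M$ are bounded. Each covariance entry has derivative at most $\|z_i-z_j\|$ in modulus. ∎

The case $M_{ij}=1/n$, $f=0$ and $\Lambda(G_i)=0$ is the Curie–Weiss assignment model of Cattaneo et al. (2025). They study $\beta\in[0,1]$ and show that the difference in means has rate $n^{-1/4}$ and a non-Gaussian limit at $\beta=1$. They also allow outcome interference, which we do not. Without such interference, Corollary 2 gives one Wald interval of root-$n$ length that is valid below, at and above the critical value.

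### 3.3 Time series data

**Corollary 3 (Long memory and unit roots).** *Suppose each of $G$ and $G'$ is either fractional Gaussian noise with unknown Hurst index in a compact subset of $(0,1)$, or a first-order autoregression started at zero, with standard normal innovations and unknown coefficient in $[-1,1]$. Then the conclusion of Proposition 1 holds.*

*Proof.* For Hurst index $H$, the covariance at lag $k$ is $\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$. Its derivative in $H$ is $O(n^2\log n)$. For the autoregression, each covariance is a sum of at most $n$ powers of the coefficient, each of degree at most $2n$. Its derivative is $O(n^2)$. ∎

The random order ignores time, so a learner may use later observations to predict earlier ones. Assumption 1 justifies this, because it rules out treatments that respond to past outcomes.

## 4. Concluding remarks

A splitting rule that knows nothing about the dependence between units can control the empirical process term under every form of dependence, provided that it randomizes the sizes of its folds. With a slowly growing number of forward fits, the standard error can ignore the dependence too. What remains is a prediction problem: the learners must come close to the best held-out predictions. Knowledge of clusters, space or time is useful there, as input to the learners.

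The results have limits. Assumption 3 is substantive, and a learner that recovers only the marginal regressions will generally violate it. Our target is the sample effect, since a population effect need not be consistently estimable under arbitrary dependence. We assume bounded outcomes and no interference, and positivity excludes assigning whole clusters together. Exact normality is proved under additive errors. For general potential outcomes we obtain the wider interval of Theorem 2(c), and we leave open how far it can be shortened.

## References

Anari, N., Gao, R. and Rubinstein, A. (2024). Parallel sampling via counting. *STOC*.

Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

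Bhatia, R. (1997). *Matrix Analysis*. Springer.

Cao, J. and Leung, M. P. (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Cattaneo, M. D., He, Y. and Yu, R. (2025). Robust inference for the direct average treatment effect with treatment assignment interference. arXiv:2502.13238.

Chen, K. and Chiang, H. D. (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chiang, H. D., Kato, K., Ma, Y. and Sasaki, Y. (2022). Multiway cluster robust double/debiased machine learning. *Journal of Business & Economic Statistics* 40.

Ciganovic, M., D'Amario, F. and Tancioni, M. (2026). Double machine learning for time series. arXiv:2603.10999.

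Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *Journal of Applied Probability* 35.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Elias, P. (1955). Coding for two noisy channels. *Third London Symposium on Information Theory*.

Emmenegger, C., Spohn, M.-L., Elmer, T. and Bühlmann, P. (2025). Treatment effect estimation with observational network data using machine learning. *Journal of Causal Inference* 13.

Gradina, I. (2026). Fold design for cross-fitting on networks and panels. arXiv:2612.01764.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.

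Imbens, G. W. (2004). Nonparametric estimation of average treatment effects under exogeneity: a review. *Review of Economics and Statistics* 86.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14.

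Semenova, V., Goldman, M., Chernozhukov, V. and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. *Quantitative Economics* 14.

van der Laan, M. J. and Lendle, S. D. (2014). Online targeted learning. U.C. Berkeley Division of Biostatistics working paper.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
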